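# Variable Selection for Additive Global Fréchet Regression without Sparsity Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable selection in additive Fréchet regression, where the difference of squared distances from a random object to two reference points has an additive conditional mean. The existing consistency theorem requires a common active set for all reference points, finitely many active components of bounded reproducing kernel Hilbert space (RKHS) norm, and $p=o(\sqrt n)$ covariates. We relax these requirements, keeping bounded kernels and a population design condition of the same type. Signals are measured by the norms of their kernel embeddings.

For one reference pair in any separable metric space, or all pairs at once in a bounded space of negative type, a one-pass estimator selects variables at the signal level $\sqrt{\log p/n}$. It needs only a bounded second moment, and its guarantee does not involve the number of active covariates. If the design condition holds without a ridge term, it also needs no smoothness.

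Under that ridge-free condition and a fixed bound on the sum of the RKHS norms, we determine the minimax signal level for recovering the active sets of all pairs in every separable metric space of diameter one. Its order is $\min\{1,\mathfrak R_n+\sqrt{\log p/n}\}$, where $\mathfrak R_n$ is the Rademacher complexity of the squared distances. The union of these sets can be recovered at a vanishing signal level if and only if $\mathfrak R_n\to0$ and $\log p=o(n)$.

## 1 Introduction

Distributions, covariance matrices and trees now arise routinely as responses in regression. Fréchet regression (Petersen & Müller 2019) models such random objects through their distances. Within this framework, Tucker et al. (2023) studied variable selection for the global linear model, and Choi et al. (2026) developed intrinsic additive estimation by smooth backfitting.

Yang et al. (2025) proposed to fix two reference points $y,y'$ and regress $d^2(Y,y)-d^2(Y,y')$ on the covariates with an RKHS Elastic Net. Their main result, Theorem 4, gives exact support recovery under an irrepresentable condition. It assumes finitely many active components, bounded RKHS norms, signals of constant size, and $p=o(\sqrt n)$. Their framework also rests on *sparsity invariance*, which states that every reference point sees the same covariates. This can fail even for a tree-valued response, as Subsection 3.1 shows.

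For scalar responses, selection consistency in additive models was established by Bach (2008), Ravikumar et al. (2009), Huang et al. (2010) and Wahl (2014), under smoothness conditions and restrictions on the number $s$ of active covariates. The closest high-dimensional result for an RKHS Elastic Net is due to Guo et al. (2023, Theorem 1). It allows exponentially many Gaussian functional predictors, but requires bounded RKHS norms and penalties of order at least $s/\sqrt n$. Their predictors are unbounded, so their setting and ours are not nested. None of these results addresses the choice of reference points.

We make three contributions, all for bounded kernels and under the design condition in Assumption 2.

1. We give a one-pass estimator that works at the signal level $\sqrt{\log p/n}$ when the transformed response has a bounded second moment. The bound does not involve $s$. Under the ridge-free design condition, the components need only lie in the $L_2$ closure of the RKHS. In bounded spaces of negative type, one run covers all reference pairs.
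2. We analyze the Elastic Net simultaneously over all reference pairs in a general metric space. For a single pair, the result extends the theorem of Yang et al. (2025) to exponentially many covariates.
3. For bounded RKHS norms and the ridge-free design condition, we prove a matching lower bound in *each* bounded separable metric space. This identifies, up to constants, the price of recovering all active sets without sparsity invariance.

The one-pass estimator combines known algorithmic ideas. Thresholding an accumulated gradient underlies the linearized Bregman iteration, whose averaged path Osher et al. (2016) analyzed under an irrepresentable condition on the sample Gram matrix. Steinhardt et al. (2014) excluded false positives in a streaming linear model, using a strengthened irrepresentable condition and a threshold that grows with the $\ell_1$ norm of the coefficients. Our link function comes from $q$-norm algorithms (Gentile 2003), which Shalev-Shwartz & Tewari (2011) combined with thresholding. Our energy inequality is a relative of the filtering bounds of Kivinen et al. (2006). Here it bounds the accumulated residuals by the responses alone, so no norm of the regression function enters.

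Section 2 fixes notation, and Section 3 presents the model and estimators. Section 4 states the theory, Section 5 applies it to common response spaces, and Section 6 concludes. Proofs are in the supplement that follows.

## 2 Preliminaries

**Notations and Setup.** We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. The response lies in a separable metric space $(\Omega_Y,d)$, and $X$ has $p$ coordinates. Coordinate $j$ carries a measurable kernel $\kappa_j$ with $\kappa_j(x,x)\le1$ and separable RKHS $\mathcal M_j$. Write $\phi_j=\kappa_j(\cdot,X_j)$, let $\phi_{ij}$ be its value at observation $i$, and put $L=\log(ep)$.

For a tuple $h=(h_j)$ of Hilbert space elements, $\|h\|_q$ is the $\ell_q$ norm of $(\|h_j\|)_j$, and $h_T$ is the restriction to $T$. For functions $h_j$, set $h(X)=\sum_jh_j(X_j)$ and
$$
(\Sigma h)_j=\mathbb E[h(X)\phi_j],\qquad \Sigma_{jj}h_j=\mathbb E[h_j(X_j)\phi_j].
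$$
These definitions make sense on the closure $\overline{\mathcal M}_j$ of $\mathcal M_j$ in $L_2(P_{X_j})$. Empirical versions are denoted by $\hat\Sigma$. We use $(u\otimes v)w=\langle v,w\rangle u$, and $\varepsilon_1,\varepsilon_2,\ldots$ are independent uniform signs.

**Fréchet Regression.** The conditional Fréchet mean minimizes $\mathbb E[d^2(Y,y)\mid X]$ over $y$. It is determined by the conditional means of
$$
U_a(Y)=d^2(Y,y)-d^2(Y,y'),\qquad a=(y,y').
$$
We consider a countable family $\mathcal A$ of such reference pairs. By *all pairs* we mean all pairs from a countable dense subset. By continuity, this gives the same suprema as $\Omega_Y^2$. The space has *negative type* if $\sqrt d$ embeds isometrically into a Hilbert space.

## 3 Methodology

Subsection 3.1 defines the selection targets. Subsections 3.2 and 3.3 describe the two estimators.

### 3.1 Additive Modeling without Sparsity Invariance

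**Assumption 1** (Additivity). For each $a\in\mathcal A$,
$$
\mathbb E[U_a(Y)\mid X]=\sum_{j=1}^pf_{aj}(X_j),\qquad f_{aj}\in\overline{\mathcal M}_j .
$$

If $f_{aj}$ has a version in $\mathcal M_j$, we use the one of least norm. Otherwise we set $\|f_{aj}\|=\infty$. An intercept is a coordinate with constant kernel. Define
$$
S_a=\{j:f_{aj}\ne0\},\qquad S_a(\tau)=\{j:\|\Sigma_{jj}f_{aj}\|>\tau\},\qquad S=\bigcup_aS_a .
$$
Signals are thus measured in the norm that Yang et al. (2025) use for estimation error. We have $S_a(0)=S_a$, because an element of $\overline{\mathcal M}_j$ orthogonal to $\mathcal M_j$ is zero.

The sets $S_a$ can differ widely. Consider a star with $2s$ legs of length $1/2$, labeled $(j,\pm1)$. This space has negative type. Let the covariates be independent signs, let $I$ be independent and uniform on $\{1,\ldots,s\}$, and let $Y$ be the tip of leg $(I,X_I)$. For $y$ on leg $(j,\pm1)$ at distance $r$ from the center,
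$$
\mathbb E[d^2(Y,y)\mid X]=(1/2+r)^2-r(1\pm X_j)/s .
$$
The model is additive with an intercept, yet no pair sees more than two of the $s$ relevant covariates.

### 3.2 One-Pass Estimation

Suppose that, for a separable Hilbert space $H$ and a measurable map $V:\Omega_Y\to H$,
$$
U_a(Y)=\langle w_a,V(Y)\rangle,\qquad \|w_a\|\le1\quad(a\in\mathcal A),\qquad \mathbb E\|V(Y)\|^2\le\sigma^2. \tag{1}
$$
For one pair in any metric space, take $H=\mathbb R$ and $V=U_a$. For all pairs in a space of negative type and diameter one, Theorem 5 gives (1) with $\sigma=32$.

We work with Hilbert–Schmidt operators $H\to\mathcal M_j$ and their Hilbert–Schmidt norm. Given $\lambda_1>0$ and $0\le\lambda_2\le1$, let $\Pi_j$ be the projection onto the closed convex set $\{G:\sup_a\|Gw_a\|\le n\lambda_1\}$. Set $q=2L$, $\eta=1/(12L)$, and
$$
J(R)_j=(\|R_j\|/\|R\|_q)^{q-2}R_j,\qquad J(0)=0 .
$$

**Algorithm 1** (One-Pass Estimator).

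1. **Initialization:** Set $G_0=R_0=0$.
2. **Iteration:** For $t=1,\ldots,n$ and every $j$, compute
$$
g_t=\eta J(R_{t-1}),\qquad \hat V_t=\sum_kg_{tk}^*\phi_{tk},
$$
$$
G_{tj}=G_{t-1,j}+\phi_{tj}\otimes\{V(Y_t)-\hat V_t\}-\lambda_2g_{tj},\qquad R_{tj}=G_{tj}-\Pi_jG_{tj}.
$$
3. **Output:**
$$
\hat f_{aj}=\frac1n\sum_tg_{tj}w_a,\qquad \hat m_{aj}=\frac1n\sum_t\langle g_{tj}w_a,\phi_{tj}\rangle\phi_{tj}.
$$

Here $\hat m_{aj}$ estimates $\Sigma_{jj}f_{aj}$. For one pair, $R_{tj}=(1-n\lambda_1/\|G_{tj}\|)_+G_{tj}$, and the algorithm uses $O(n^2p)$ kernel evaluations and arithmetic operations.

### 3.3 Elastic Net at All Reference Pairs

Without a representation (1), we use the estimator of Yang et al. (2025) at every pair:
$$
\hat f_a\in\arg\min_{g_j\in\mathcal M_j}\ \frac1{2n}\sum_i\{U_a(Y_i)-g(X_i)\}^2+\lambda_1\|g\|_1+\frac{\lambda_2}2\|g\|_2^2. \tag{2}
$$
In this case we set $\hat m_{aj}=\hat\Sigma_{jj}\hat f_{aj}$. A minimizer exists because the problem reduces to a coercive one on the spans of the observed features.

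## 4 Theoretical Properties

Subsection 4.1 states the conditions, Subsection 4.2 gives the recovery guarantees, and Subsection 4.3 establishes their optimality.

### 4.1 Design and Tuning Conditions

**Assumption 2** (Design). There are a set $T\supseteq S$ and numbers $0\le\mu<1\le K$ such that, for every $h\in\bigoplus_j\mathcal M_j$ vanishing outside $T$,
$$
\|(\Sigma h)_{T^c}\|_\infty\le\mu\|(\Sigma h+\lambda_2h)_T\|_\infty,\qquad
\max_j\|\Sigma_{jj}h_j\|\le K\|(\Sigma h+\lambda_2h)_T\|_\infty. \tag{3}
$$

**Assumption 3** (Tuning). Put $b=\lambda_2\sup_a\|f_a\|_\infty$, with $b=0$ if $\lambda_2=0$. Then $b<\infty$, and $\mu(\lambda_1+b)\le(1-\gamma)\lambda_1$ for some $\gamma\in(0,1]$.

The estimators do not use $T$. For $T=S$, the first inequality in (3) is the irrepresentable condition, and the second involves the operator in Assumption 9 of Yang et al. (2025). For $T=\{1,\ldots,p\}$, the first inequality is vacuous. Irrepresentability can therefore be replaced by the second inequality on the full design.

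If $\lambda_2=0$, Assumption 3 holds automatically with $\gamma=1-\mu$, and (3) extends by continuity to $h_j\in\overline{\mathcal M}_j$.

For an example with dependent covariates, suppose that $v\mapsto\mathbb E[v(X_j)\mid X_k]$ maps $\mathcal M_j$ into $\mathcal M_k$ with norm $c_{jk}$, and that $\max_j\sum_{k\ne j}c_{jk}\le c<1$. Then $\|\mathbb E[h_k(X_k)\phi_j]\|\le c_{jk}\|\Sigma_{kk}h_k\|$. Hence (3) holds on the full design with $\lambda_2=0$ and $K=1/(1-c)$.

**Remark 1.** If several spaces $\overline{\mathcal M}_j$ contain the constants, the features should be centered. One can pair the observations and use half-differences of the features and transformed responses. The intercept cancels, and $\Sigma$ becomes half the centered covariance operator. The proofs of Theorems 1 and 2 apply unchanged to these differences.

### 4.2 Variable Selection Consistency and Estimation Accuracy

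For either estimator, put $\tau=K(3\lambda_1+b)$ and $\hat S_a=\{j:\|\hat m_{aj}\|>\tau\}$. We say that *recovery holds* if, simultaneously for all $a\in\mathcal A$,
$$
\hat f_{aj}=0\ \ (j\notin T),\qquad \max_j\|\Sigma_{jj}(\hat f_{aj}-f_{aj})\|\le\tau,\qquad S_a(2\tau)\subseteq\hat S_a\subseteq S_a. \tag{4}
$$
In that case $\bigcup_a\hat S_a=S$, provided each $j\in S$ has signal above $2\tau$ at some pair. That pair may be unknown and may depend on $j$.

**Theorem 1** (One-Pass Recovery). *Under (1) and Assumptions 1–3, recovery holds for Algorithm 1 with probability at least*
$$
1-\frac{901\,\sigma^2\log(ep)}{\gamma^2n\lambda_1^2}.
$$

The bound involves neither $|S|$, the number of pairs, nor the eigenvalue decay of the kernels. When $\lambda_2=0$, all RKHS norms may be infinite.

The quantity $\sigma^2$ includes the variance of the signal. For example, take independent sign covariates and $s$ linear effects of size $s^{-1/2}$, with bounded noise variance. The theorem then gives exact recovery whenever $s\log(ep)=o(n)$.

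For general spaces, let
$$
F=\sup_a|U_a(Y)|,\qquad \mathfrak R_n(P)=\mathbb E\sup_a\Big|\frac1n\sum_i\varepsilon_iU_a(Y_i)\Big|.
$$

**Theorem 2** (Elastic Net Recovery). *Suppose Assumptions 1–3 hold and $\mathbb EF^2\le\sigma^2$. Assume one of the following:*

- *$\sup_a\|f_a\|_1\le B<\infty$, in which case put $B_*=(3+b/\lambda_1)B$;*
- *$F\le1$, in which case put $B_*=1/(2\lambda_1)$.*

*Then recovery holds for all minimizers in (2) with probability at least*
$$
1-\frac{15}{\gamma\lambda_1}\Big\{\mathfrak R_n(P)+(\sigma+B_*)\sqrt{L/n}\Big\}.
$$

For one pair, $\mathfrak R_n(P)\le\sigma/\sqrt n$. The first two statements in (4) therefore give the following result, which uses no post-thresholding.

**Corollary 3** (One Reference Pair). *Let $\mathcal A=\{a\}$ and $\mathbb EU_a^2\le\sigma^2$. Suppose Assumptions 1–3 hold with $T=S$, where all quantities may vary with $n$. If*
$$
\frac{\gamma^2n\lambda_1^2}{\sigma^2L}\to\infty\qquad\text{and}\qquad\min_{j\in S}\|\Sigma_{jj}f_{aj}\|>\tau,
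$$
*then, with probability tending to one, Algorithm 1 satisfies*
$$
\{j:\hat f_{aj}\ne0\}=S,\qquad\max_j\|\Sigma_{jj}(\hat f_{aj}-f_{aj})\|\le\tau .
$$
*The same holds for the Elastic Net if one of the two cases of Theorem 2 applies and $\gamma^2n\lambda_1^2/(B_*^2L)\to\infty$.*

Corollary 3 contains Theorem 4 of Yang et al. (2025), after a common rescaling of the kernels. For this comparison we read the constant in their tuning condition as exceeding $\|f_a\|_\infty$ by a fixed margin.

Indeed, their Assumptions 4–7 give our Assumptions 2 and 3 with fixed $\gamma$, $b=O(\lambda_1)$, and bounded $\sigma$ and $B_*$. Their Assumption 9 gives $\tau\to0$. Their Assumption 8 bounds the signals below, since $\|\Sigma_{jj}f_{aj}\|\ge\mathbb Ef_{aj}^2/\|f_{aj}\|$. Finally, their requirement $\sqrt n\lambda_2^2/p\to\infty$ implies the much weaker condition $n\lambda_1^2/L\to\infty$ used here.

### 4.3 Minimax Optimality

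Let $\Omega_Y$ have diameter one, let $\mathcal A$ consist of all pairs, and define
$$
\mathfrak R_n=\sup_{z_1,\ldots,z_n\in\Omega_Y}\mathbb E\sup_a\Big|\frac1n\sum_i\varepsilon_iU_a(z_i)\Big|.
$$

Fix $0\le\mu<1\le K$ and $\nu>0$. Take $p\ge2$ kernels, with $\kappa_1\equiv1$ supplying the intercept. Call $T$ *regular* for a covariate law if (3) holds with $\lambda_2=0$. Let $\mathcal D$ be any nonempty collection of covariate laws for which $\min_j\|\Sigma_{jj}\|_{\rm op}\ge\nu$ and each set $\{1,j\}$ lies in a regular set. Independent uniform signs with linear kernels are an example, with $\nu=1$.

For $2\le B\le\infty$, let $\mathcal P_B$ contain the models that satisfy Assumption 1, have covariate law in $\mathcal D$, have $S$ inside a regular set, and obey $\sup_a\|f_a\|_1\le B$. Following the family-wise separation criterion of Fromont et al. (2016), define two thresholds. Each is the infimum of the levels $r$ at which some procedure achieves the stated inclusions with probability at least $3/4$ throughout $\mathcal P_B$:
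$$
\tau_{\rm map}:\quad S_a(r)\subseteq\hat S_a\subseteq S_a\ \text{ for all }a;
\qquad\qquad
\tau_{\rm set}:\quad \bigcup_aS_a(r)\subseteq\hat S\subseteq S.
$$

**Theorem 4** (Minimax Thresholds). *In the setting above, the following hold.*

*(a) If $B<\infty$, then, with constants depending only on $\mu,K,\nu,B$,*
$$
\tau_{\rm map}\asymp\min\Big\{1,\ \mathfrak R_n+\sqrt{\log p/n}\Big\}.
$$

*(b) If $\Omega_Y$ has negative type, then, for every $2\le B\le\infty$ and with constants depending only on $\mu,K,\nu$,*
$$
\tau_{\rm set}\asymp\tau_{\rm map}\asymp\min\Big\{1,\sqrt{\log p/n}\Big\}.
$$

*(c) Fix $\Omega_Y,\mu,K,\nu$ and $2\le B\le\infty$, and let $p$, the kernels and $\mathcal D$ vary with $n$. Then $\tau_{\rm set}\to0$ if and only if $\mathfrak R_n\to0$ and $\log p=o(n)$.*

The upper bounds do not use the covariate law, whereas the lower bounds hold even if it is known. Part (a) applies to each response space separately. Part (b) shows that, in spaces of negative type, dropping both invariance and smoothness costs only a constant factor.

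The lower bound uses the classical device of randomizing unobserved labels (Ehrenfeucht et al. 1989). The additional step constructs a reference pair that carries a strong signal and yet is independent of the data.

## 5 Application to Common Response Spaces

We now evaluate $\mathfrak R_n$. Its definition makes sense for any bounded space, and rescaling to diameter one divides it by the squared diameter.

**Theorem 5** (Complexity of Response Spaces).

*(i) In a separable space of negative type and diameter one, (1) holds for all pairs with $\|V\|\le32$. Hence $\mathfrak R_n\le32/\sqrt n$.*

*(ii) On a ball of radius $r$ of positive definite matrices with the affine-invariant metric $d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F$, we have $\mathfrak R_n\le C_r/\sqrt n$. The constant does not depend on the matrix size.*

*(iii) On $[0,1]^k$ with the maximum norm, $\mathfrak R_n\asymp\min\{1,\sqrt{k/n}\}$.*

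*(iv) On the unit-trace covariance operators of an infinite-dimensional separable Hilbert space, with the Bures–Wasserstein metric $d^2(P,Q)=2-2\operatorname{tr}(P^{1/2}QP^{1/2})^{1/2}$, we have $\mathfrak R_n\ge\sqrt2-1$ for every $n$.*

Part (i) covers bounded subsets of Hilbert spaces, $L_1$ spaces and trees (see Lyons 2013). It therefore includes bounded families of univariate distributions under the Wasserstein metric and of matrices under the Cholesky metric. Part (ii) gives the same threshold for affine-invariant balls when $B<\infty$, while part (iii) shows that the geometric term can dominate. By part (iv) and Theorem 4(c), no method recovers $S$ at a vanishing signal level uniformly over $\mathcal P_B$ for Bures–Wasserstein covariance operators.

## 6 Conclusion

Under the design condition (3), variable selection in additive Fréchet regression does not need sparsity invariance when the squared distances have small Rademacher complexity. In the setting of Theorem 4, this complexity gives the exact cost of recovering all active sets with bounded RKHS norms. In bounded spaces of negative type, the optimal level is attained without smoothness.

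Some questions remain open. For general spaces we have not determined the exact order of $\tau_{\rm set}$, or that of $\tau_{\rm map}$ when $B=\infty$. Our optimality statements concern the norm $\|\Sigma_{jj}f_{aj}\|$, not the $L_2$ norm. The tuning uses bounds on the model constants, and we claim no running time for infinite families of reference pairs.

## Supplement: Proofs

We use the standard symmetrization, contraction, bounded differences, Pinsker and Dudley inequalities, as given in Boucheron et al. (2013). When $\lambda_2=0$, all terms multiplied by $\lambda_2$ are omitted.

### S.1 Two Auxiliary Inequalities

The first inequality is the well-known smoothness of the squared $q$-norm. The second follows the argument of Lax (1954) for symmetrizable operators.

**Lemma 6.** *For $q\ge2$,*
$$
\|R+\Delta\|_q^2\le\|R\|_q^2+2\langle J(R),\Delta\rangle+(q-1)\|\Delta\|_q^2 .
$$

*Proof.* Let $\Delta\ne0$ and $\Phi(x)=\sum_j\|R_j+x\Delta_j\|^q$. Hölder's inequality gives $\Phi''\le q(q-1)\Phi^{1-2/q}\|\Delta\|_q^2$. Since $2/q\le1$, it follows that $(\Phi^{2/q})''\le2(q-1)\|\Delta\|_q^2$ wherever $\Phi>0$, which excludes at most one point. The function $\Phi^{2/q}$ is continuously differentiable, with derivative $2\langle J(R),\Delta\rangle$ at zero. Integrating twice proves the claim. ∎

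**Lemma 7.** *Under (3), every $h\in\bigoplus_j\mathcal M_j$ vanishing outside $T$ satisfies*
$$
\sum_j\mathbb Eh_j^2(X_j)\le K\{\mathbb Eh^2(X)+\lambda_2\|h\|_2^2\}.
$$

*Proof.* On $\bigoplus_{j\in T}\mathcal M_j$, put $Q=\Sigma_{TT}+\lambda_2I$ and $D=\operatorname{diag}(\Sigma_{jj})$. By (3), $\ker Q\subseteq\ker D$, so we may restrict both operators to $(\ker Q)^\perp$. There the rule $A(Qh)=Dh$ extends to an operator with $\|Av\|_\infty\le K\|v\|_\infty$, and $AQ=D=QA^*$.

For $h\ne0$ in this subspace, let $c_m=\langle h,A^mQh\rangle$. Then
$$
c_m=\langle h,QA^{*m}h\rangle,\qquad c_{2m}=\langle A^{*m}h,QA^{*m}h\rangle .
$$
Cauchy–Schwarz gives $c_m^2\le c_0c_{2m}$. Hence, for $m=2^k$,
$$
(c_1/c_0)^m\le c_m/c_0\le K^m\|h\|_1\|Qh\|_\infty/c_0 .
$$
Letting $k\to\infty$ yields $c_1\le Kc_0$, which is the claim. ∎

### S.2 Proof of Theorem 1

**Step 1: Energy inequality.** Write $V_t=V(Y_t)$, $r_t=V_t-\hat V_t$ and $\Delta_t=G_t-G_{t-1}$. The norm $\|R_{tj}\|$ is the distance from $G_{tj}$ to a set containing $\Pi_jG_{t-1,j}$. Thus $\|R_t\|_q\le\|R_{t-1}+\Delta_t\|_q$. Also,
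$$
\langle g_t,\Delta_t\rangle=\langle\hat V_t,r_t\rangle-\lambda_2\|g_t\|_2^2 .
$$
Since $p^{2/q}\le e$, $\eta(q-1)\le1/6$ and $\lambda_2\le1$,
$$
\eta(q-1)\|\Delta_t\|_q^2\le\tfrac16\{2e\|r_t\|^2+2\lambda_2^2\|g_t\|_2^2\}\le\|r_t\|^2+\lambda_2\|g_t\|_2^2 .
$$
Apply Lemma 6, use $2\langle\hat V_t,r_t\rangle+\|r_t\|^2=\|V_t\|^2-\|\hat V_t\|^2$, and sum over time. For every sample and every $t\le n$,
$$
\eta\|R_t\|_q^2+\sum_{i\le t}\{\|\hat V_i\|^2+\lambda_2\|g_i\|_2^2\}\le\sum_{i\le t}\|V_i\|^2. \tag{5}
$$
In particular,
$$
\mathbb E\max_t\|R_t\|_q^2\le12Ln\sigma^2,\qquad\sum_t\mathbb E\|r_t\|^2\le4n\sigma^2 .
$$

**Step 2: Martingale bound.** Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ observations, which determine $g_i$. Define
$$
M_{tj}=\sum_{i\le t}\{\phi_{ij}\otimes r_i-\mathbb E_{i-1}[\phi_{ij}\otimes r_i]\}.
$$
The $i$th increment of $M$ has $q$-norm at most $\sqrt e\,(\|r_i\|+\mathbb E_{i-1}\|r_i\|)$. Apply Lemma 6 successively to these increments. The linear terms have mean zero, so
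$$
\mathbb E\|M_n\|_q^2\le4e(q-1)\sum_i\mathbb E\|r_i\|^2\le88Ln\sigma^2 .
$$
By the Doob and Markov inequalities, the event
$$
\max_t\|M_t\|_q\le\gamma n\lambda_1/3,\qquad\max_t\|R_t\|_q\le\gamma n\lambda_1/3 \tag{6}
$$
fails with probability at most $900L\sigma^2/(\gamma^2n\lambda_1^2)$.

**Step 3: No coordinate outside $T$ enters.** Work on (6). Suppose that $g_1,\ldots,g_t$ vanish outside $T$, which is true for $t=1$. Fix $a$ and put $h=\sum_{i\le t}(f_a-g_iw_a)$. This also vanishes outside $T$. Assumption 1 and (1) give
$$
\mathbb E_{i-1}[\langle r_i,w_a\rangle\phi_{ij}]=\{\Sigma(f_a-g_iw_a)\}_j .
$$
Therefore
$$
G_tw_a=M_tw_a+\Sigma h+\lambda_2h-t\lambda_2f_a. \tag{7}
$$
For every $j$, the definition of $\Pi_j$ gives $\|G_{tj}w_a\|\le n\lambda_1+\|R_{tj}\|$. Combining this with (6) and (7),
$$
\|(\Sigma h+\lambda_2h)_T\|_\infty\le n(\lambda_1+b+2\gamma\lambda_1/3). \tag{8}
$$
For $j\notin T$, equations (3), (7), (8) and Assumption 3 now imply
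$$
\|G_{tj}w_a\|\le\gamma n\lambda_1/3+\mu n(\lambda_1+b+2\gamma\lambda_1/3)\le n\lambda_1 .
$$
This holds for every $a$, so $R_{tj}=0$ and the induction continues. Hence $\hat f_a$ vanishes outside $T$.

At $t=n$ we have $h=n(f_a-\hat f_a)$. Thus (3) and (8) give
$$
\max_j\|\Sigma_{jj}(\hat f_{aj}-f_{aj})\|\le K(2\lambda_1+b). \tag{9}
$$

**Step 4: Selection.** Let $\chi_t$ indicate that $g_t$ vanishes outside $T$, and put
$$
Z_j=\frac1n\sum_t\chi_t(\phi_{tj}\otimes\phi_{tj}-\Sigma_{jj})g_{tj}.
$$
The summands are martingale differences. Apply Lemma 7 conditionally to $\chi_tg_tv$ and sum over $v$ in an orthonormal basis of $H$. Together with (5), this gives
$$
\mathbb E\sum_j\|Z_j\|^2
\le\frac1{n^2}\sum_{t,j}\mathbb E\,\chi_t\|g_{tj}^*\phi_{tj}\|^2
\le\frac K{n^2}\sum_t\mathbb E\{\|\hat V_t\|^2+\lambda_2\|g_t\|_2^2\}
\le\frac{K\sigma^2}n .
$$
So $\max_j\|Z_j\|\le K\lambda_1$, except with probability at most $\sigma^2/(n\lambda_1^2)$.

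On (6), $\hat m_{aj}-\Sigma_{jj}\hat f_{aj}=Z_jw_a$. On the intersection of the two events, (9) therefore yields $\|\hat m_{aj}-\Sigma_{jj}f_{aj}\|\le\tau$ for all $a,j$. This proves the inclusions in (4). Adding the two failure probabilities completes the proof. ∎

### S.3 Proof of Theorem 2

Put $\hat C_{aj}=n^{-1}\sum_iU_a(Y_i)\phi_{ij}$, and define
$$
\zeta=\sup_a\|\hat C_a-\Sigma f_a\|_\infty,\qquad\delta=\max_{j,k}\|\hat\Sigma_{jk}-\Sigma_{jk}\|_{\rm HS}.
$$

**Step 1: Maximal inequalities.** We use the following result of Maurer (2016). If maps $\alpha_i$ into $\mathbb R$ and $\beta_i$ into $\mathbb R^2$, defined on a countable set, satisfy $|\alpha_i(x)-\alpha_i(x')|\le\|\beta_i(x)-\beta_i(x')\|$, then
$$
\mathbb E\sup_x\sum_i\varepsilon_i\alpha_i(x)\le\sqrt2\,\mathbb E\sup_x\sum_{i,k}\varepsilon_{ik}\beta_{ik}(x),
$$
where all signs are independent.

Condition on the sample. Let $F_i=\sup_a|U_a(Y_i)|$, $\bar F^2=\sum_iF_i^2$, and
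$$
Z_j=\sup_a\Big\|\sum_i\varepsilon_iU_a(Y_i)\phi_{ij}\Big\|.
$$
For $v$ in a countable dense subset of the unit ball of $\mathcal M_j$, take
$$
\alpha_i(a,v)=U_a(Y_i)v(X_{ij}),\qquad\beta_i(a,v)=\sqrt2\,\big(U_a(Y_i),F_iv(X_{ij})\big).
$$
The hypothesis holds because $|v|\le1$. We obtain
$$
\mathbb E_\varepsilon Z_j\le2\,\mathbb E_\varepsilon\sup_a\Big|\sum_i\varepsilon_iU_a(Y_i)\Big|+2\bar F .
$$
Flipping $\varepsilon_i$ changes $Z_j$ by at most $2F_i$. Bounded differences thus gives
$$
\mathbb E_\varepsilon\max_jZ_j\le\max_j\mathbb E_\varepsilon Z_j+\bar F\sqrt{2\log p}.
$$
By symmetrization,
$$
\mathbb E\zeta\le4\mathfrak R_n(P)+\sigma(4+2\sqrt{2\log p})/\sqrt n\le4\mathfrak R_n(P)+5\sigma\sqrt{L/n}.
$$

Similarly, each of the $p^2$ norms $\|\sum_i\varepsilon_i\phi_{ij}\otimes\phi_{ik}\|$ has conditional mean at most $\sqrt n$ and differences at most $2$. Hence
$$
\mathbb E\delta\le(2+4\sqrt{\log p})/\sqrt n\le5\sqrt{L/n}.
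$$
By Markov's inequality, the event $\zeta+B_*\delta\le\gamma\lambda_1/3$ has at least the stated probability. We work on this event.

**Step 2: Restricted solutions.** We follow the primal–dual witness method of Wainwright (2009). Fix $a$, and let $\tilde f$ be any minimizer of (2) among tuples vanishing outside $T$. We claim that $\|\tilde f\|_1\le B_*$.

In the case $F\le1$, this follows by comparing the objective with its value at zero. In the other case, $\|\hat C_a-\hat\Sigma f_a\|_\infty\le\zeta+B\delta\le\lambda_1/2$. Comparing with $f_a$ and using convexity of the squared loss gives
$$
\lambda_1\|\tilde f\|_1\le\lambda_1B+\tfrac12bB+\tfrac12\lambda_1(\|\tilde f\|_1+B),
$$
which proves the claim.

**Step 3: Strict dual feasibility.** Put $h=f_a-\tilde f$. The negative gradient of the smooth part of (2) at $\tilde f$ is
$$
G=\xi+\Sigma h+\lambda_2h-\lambda_2f_a,\qquad
\xi=\hat C_a-\Sigma f_a-(\hat\Sigma-\Sigma)\tilde f .
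$$
Here $\|\xi\|_\infty\le\gamma\lambda_1/3$. Restricted optimality gives $\|G_T\|_\infty\le\lambda_1$, and so
$$
\|(\Sigma h+\lambda_2h)_T\|_\infty\le\lambda_1+b+\gamma\lambda_1/3 .
$$
By (3) and Assumption 3, $\tilde f$ satisfies (9), and $\|G_j\|\le(1-\gamma/3)\lambda_1$ for $j\notin T$.

By convexity, the objective at any $g$ exceeds its value at $\tilde f$ by at least $\sum_{j\notin T}(\lambda_1-\|G_j\|)\|g_j\|$. Every global minimizer therefore vanishes outside $T$ and is a restricted minimizer. Finally,
$$
\|\hat m_{aj}-\Sigma_{jj}\hat f_{aj}\|\le\delta B_*\le K\lambda_1 .
$$
Together with (9), this gives $\|\hat m_{aj}-\Sigma_{jj}f_{aj}\|\le\tau$ and proves (4). ∎

### S.4 Proof of Theorem 4

**Upper bounds.** Taking unions shows that $\tau_{\rm set}\le\tau_{\rm map}$. Since $|U_a|\le1$, (3) bounds every signal by $K$, so the empty selection gives $\tau_{\rm map}\le K$.

Now take $\lambda_2=0$ and $\gamma=1-\mu$, so that $2\tau=6K\lambda_1$.

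- For (a), use Theorem 2 with $\lambda_1=60\{\mathfrak R_n+(1+3B)\sqrt{L/n}\}/\gamma$.
- For (b), use Theorems 1 and 5(i) with $\lambda_1=61\cdot32\sqrt{L/n}/\gamma$.
- For sufficiency in (c), use the second case of Theorem 2, with $\lambda_1\to0$ and $\lambda_1/\{\mathfrak R_n+(L/n)^{1/4}\}\to\infty$. The success probability then tends to one.

**Models for the lower bounds.** Fix a law in $\mathcal D$. Each $\Sigma_{jj}$ is compact, so it has a unit eigenvector $\psi_j$ with eigenvalue at least $\nu$. The kernel bound gives $|\psi_j|\le1$.

Given $j\ge2$, points $z_0,\ldots,z_N$ and $\theta\in[-1,1]^N$, draw $I$ uniformly from $\{1,\ldots,N\}$, independently of $X$. Draw a sign $W$ with
$$
\mathbb E[W\mid X,I]=\theta_I\psi_j(X_j).
$$
Set $Y=z_I$ if $W=1$, and $Y=z_0$ otherwise. With $u_a=(U_a(z_i)-U_a(z_0))_{i=1}^N\in[-2,2]^N$,
$$
\mathbb E[U_a\mid X]=c_a+\frac{\langle\theta,u_a\rangle}{2N}\psi_j(X_j),\qquad|c_a|\le1 .
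$$
This model belongs to $\mathcal P_2$. The signal of coordinate $j$ at $a$ is at least $\nu|\langle\theta,u_a\rangle|/(2N)$, and it vanishes if $\langle\theta,u_a\rangle=0$. We let the procedure observe $(X,I,W)$, which can only help it.

**Step 1: The dimension term.** Take $N=1$ and $a=(z_0,z_1)\in\mathcal A$ with $d^2(z_0,z_1)\ge1/2$, so that $u_a\ge1$. Let $P_j$ be the sample law with coordinate $j$ and $\theta=\min\{1,\sqrt{\log p/n}\}$. Let $P_0$ be the sample law with $\theta$ replaced by zero. Then
$$
\mathbb E_0(dP_j/dP_0)^2\le(1+\theta^2)^n\le p .
$$
Suppose a procedure for $S$ succeeds at a level below $\nu\theta/2$. The disjoint events $E_j=\{\hat S\setminus\{1\}=\{j\}\}$ then satisfy $P_j(E_j)\ge3/4$ and $\sum_{j\ge2}P_0(E_j)\le1/4$. For some $j$, Cauchy–Schwarz gives
$$
\frac9{16}\le P_j(E_j)^2\le\frac p{4(p-1)}\le\frac12,
$$
a contradiction. Hence
$$
\tau_{\rm set}\ge\tfrac\nu2\min\{1,\sqrt{\log p/n}\}. \tag{10}
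$$
This completes (b).

**Step 2: Properties of the complexity.** Write $\rho_m=m\mathfrak R_m$. Jensen's inequality shows that $\rho_m$ is nondecreasing. Averaging over the omitted term in a sum of $m+1$ terms shows that $\mathfrak R_m$ is nonincreasing. Moreover,
$$
\rho_{km}\ge\sqrt{k/3}\,\rho_m. \tag{11}
$$
To see this, repeat each of $m$ points $k$ times. A sum of $k$ signs has the law of a uniform sign times an independent magnitude. By its second and fourth moments, that magnitude has mean at least $\sqrt{k/3}$. Jensen's inequality over the magnitudes gives (11).

Suppose that $\rho_N\ge44\sqrt N$. Choose $z_1,\ldots,z_N$ and a finite $\mathcal A_0\subseteq\mathcal A$ such that
$$
\mathbb E\max_{a\in\mathcal A_0}\Big|\sum_i\varepsilon_iU_a(z_i)\Big|\ge3\rho_N/4 .
$$
Take any $z_0$ and set $\|v\|_*=\max_{a\in\mathcal A_0}|\langle v,u_a\rangle|$. The variable $\|\varepsilon\|_*$ has mean at least $3\rho_N/4-\sqrt N$. Flipping a sign changes it by at most $4$, so its variance is at most $4N$. By Chebyshev's inequality,
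$$
\mathbb P(\|\varepsilon\|_*\ge\rho_N/2)\ge0.96. \tag{12}
$$

**Step 3: The geometric term.** If $\rho_n\le80\sqrt n$, then (10) already gives the lower bound in (a). Otherwise put $N=480000\,n$. By (11), $\rho_N\ge400\rho_n\ge44\sqrt N$, so Step 2 applies. Use coordinate $j=2$ and the prior $\theta=\varepsilon/10$.

Form $\varepsilon'$ from $\varepsilon$ by replacing the signs at the observed indices $I_1,\ldots,I_n$ with fresh independent signs. The likelihood does not involve the unobserved coordinates of $\varepsilon$. Thus $\varepsilon'$ is uniform and independent of the data. Let $a^*$ be the first maximizer of $|\langle\varepsilon',u_a\rangle|$ in $\mathcal A_0$. This pair is also independent of the data.

The observed indices are independent of the signs, and there are at most $n$ of them. Hence
$$
\mathbb E\|\varepsilon-\varepsilon'\|_*\le2(\rho_n+\sqrt n)\le\rho_N/100 .
$$
By Markov's inequality and (12), $|\langle\varepsilon,u_{a^*}\rangle|\ge\rho_N/4$ with probability at least $0.92$. On this event the signal at $a^*$ is at least $\nu\mathfrak R_N/80$. A procedure that succeeds for all pairs below this level must therefore satisfy
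$$
\mathbb P(2\in\hat S_{a^*})\ge0.75-0.08=0.67. \tag{13}
$$

Now fix $a\in\mathcal A_0$, and let $\theta^a$ be the projection of $\theta$ onto $u_a^\perp$. Then $\mathbb E\|\theta-\theta^a\|_2^2\le1/100$. Except with probability $1/81$, we have $\|\theta-\theta^a\|_2\le0.9$, and hence $\theta^a\in[-1,1]^N$.

Under such a $\theta^a$, coordinate 2 is inactive at $a$, so it is selected there with probability at most $1/4$. Bounding each observation's Kullback–Leibler divergence by its $\chi^2$ divergence, the two sample laws satisfy
$$
\mathrm{KL}(P_{\theta^a},P_\theta)\le\frac{n\|\theta-\theta^a\|_2^2}{0.99N}\le\frac nN .
$$
Pinsker's inequality and averaging over the prior give
$$
\mathbb P(2\in\hat S_a)\le\frac14+\frac1{81}+\sqrt{\frac n{2N}}<0.27 .
$$
Since $a^*$ is independent of the data, the same bound holds at $a^*$. This contradicts (13). Therefore
$$
\tau_{\rm map}\ge\nu\mathfrak R_N/80\ge\nu\mathfrak R_n/96000,
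$$
which together with (10) proves (a).

**Step 4: Necessity in (c).** Inequality (10) forces $\log p=o(n)$. If $\mathfrak R_n\not\to0$, monotonicity gives $\mathfrak R_m\ge c>0$ for all $m$. Put $N=10n^2$, so that (12) holds for large $n$.

With $j=2$, compare $\theta=0$ with the prior $\theta=\varepsilon$. Given that no index repeats, the data have the same law in both cases. A repeat has probability at most $\binom n2/N\le0.05$. Any successful procedure thus selects coordinate 2 with probability at most $0.30$ under the prior.

By (12), success at a level below $\nu c/4$ would make this probability at least $0.71$. Hence $\tau_{\rm set}\ge\nu c/4$ for all large $n$. ∎

### S.5 Proof of Theorem 5

**(i)** Write $d(z,y)=\|\iota(z)-\iota(y)\|^2$, with $\iota$ vanishing at some point, so that $\|\iota\|\le1$. Put
$$
\alpha(z)=(\|\iota(z)\|^2,\sqrt2\,\iota(z),1),\qquad\beta(y)=(1,-\sqrt2\,\iota(y),\|\iota(y)\|^2).
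$$
Both vectors have norm at most $2$, and their inner product is $d(z,y)$. Thus (1) holds with
$$
V(z)=8\,\alpha(z)\otimes\alpha(z),\qquad w_{(y,y')}=\{\beta(y)\otimes\beta(y)-\beta(y')\otimes\beta(y')\}/8 .
$$
The complexity bound follows from $\mathbb E\|\sum_i\varepsilon_iV(z_i)\|\le32\sqrt n$.

**(ii)** By congruence, we may center the ball at the identity $I$. For $0<t<1$, let $\ell_t(x)=\log(1-t+te^x)-tx$. Differentiation in $x$ shows that
$$
0\le\ell_t(x)\le\tfrac12t(1-t)e^{|x|}x^2,\qquad\int_0^1\frac{\ell_t(x)}{t(1-t)}\,dt=\frac{x^2}2 .
$$
Consider the log-determinant divergence (Chebbi & Moakher 2012)
$$
D_t(P,Q)=\log\det\{(1-t)P+tQ\}-(1-t)\log\det P-t\log\det Q .
$$
It is the sum of $\ell_t$ over the log-eigenvalues of $P^{-1}Q$. Hence $D_t\ge0$ and
$$
d^2(P,Q)=2\int_0^1\frac{D_t(P,Q)}{t(1-t)}\,dt. \tag{14}
$$

Let $\alpha(P)$ be the vector of maximal minors of $[\sqrt{1-t}\,P,\sqrt t\,I]$, divided by $(\det P)^{1-t}$. Let $\beta(Q)$ be the vector of maximal minors of $[\sqrt{1-t}\,I,\sqrt t\,Q]$, divided by $(\det Q)^t$. The Cauchy–Binet formula gives
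$$
\langle\alpha(P),\beta(Q)\rangle=e^{D_t(P,Q)},\qquad\|\alpha(P)\|^2=e^{D_t(P^2,I)},\qquad\|\beta(Q)\|^2=e^{D_t(I,Q^2)}.
$$
The unit vector $v=\alpha(I)=\beta(I)$ has inner product at least one with both $\alpha(P)$ and $\beta(Q)$. Since $d(P^2,I)\le2r$, the bound on $\ell_t$ yields
$$
\|\alpha(P)-v\|^2\le\|\alpha(P)\|^2-1\le C_r\,t(1-t),
$$
and likewise for $\beta(Q)$. Here and below $C_r$ depends only on $r$.

Now write
$$
e^{D_t(P,Q)}-1=\langle\alpha(P)-v,\beta(Q)\rangle+\langle v,\beta(Q)-v\rangle .
$$
The function $\log(1+x)$ is 1-Lipschitz on $[0,\infty)$. Contraction and Cauchy–Schwarz therefore give
$$
\mathbb E\sup_Q\sum_i\varepsilon_iD_t(P_i,Q)\le C_r\sqrt{nt(1-t)} .
$$
Since $\int_0^1\{t(1-t)\}^{-1/2}dt=\pi$, (14) implies $\mathbb E\sup_Q\sum_i\varepsilon_id^2(P_i,Q)\le C_r\sqrt n$. By symmetry of the signs, the expected supremum over pairs is twice this quantity.

**(iii)** The map $y\mapsto d^2(z,y)$ is 2-Lipschitz, and the cube has covering number at most $(3/x)^k$ at scale $x\le1$. Dudley's inequality and $|U_a|\le1$ give the upper bound.

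For the lower bound, let $z_i$ have entry $1$ in position $i$ and $1/2$ elsewhere. For $\varepsilon\in\{\pm1\}^k$, the pair $a=(\tfrac12\mathbf1-\tfrac14\varepsilon,\ \tfrac12\mathbf1+\tfrac14\varepsilon)$ satisfies $U_a(z_i)=\varepsilon_i/2$. Thus $\mathfrak R_k\ge1/2$. The monotonicity properties in Section S.4 and (11) give the claim for all $n$.

**(iv)** We use the commutation relations of Pauli matrices. Work on a subspace identified with $(\mathbb R^2)^{\otimes(n+1)}$, with factors numbered $0,\ldots,n$. Let $\mathsf Z_i$ act as $\operatorname{diag}(1,-1)$ on factor $i$, and let $\mathsf X_i$ swap the two basis vectors of that factor. For $1\le i\le n$ and $E\subseteq\{1,\ldots,n\}$, define projections of rank $2^n$ by
$$
P_i=\tfrac12(I+\mathsf Z_i),\qquad Q_E=\tfrac12\Big(I+\mathsf X_0\prod_{l\in E}\mathsf X_l\Big).
$$
If $i\notin E$, they commute, and $P_iQ_EP_i$ is a projection of rank $2^{n-1}$. If $i\in E$, anticommutation of $\mathsf Z_i$ and $\mathsf X_i$ gives $P_iQ_EP_i=P_i/2$. Therefore
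$$
d^2(2^{-n}P_i,2^{-n}Q_E)=\begin{cases}1,&i\notin E,\\2-\sqrt2,&i\in E.\end{cases}
$$
Given signs $\varepsilon$, take $E=\{i:\varepsilon_i=-1\}$ and $a=(2^{-n}Q_E,2^{-n}Q_{E^c})$. Then $U_a(2^{-n}P_i)=(\sqrt2-1)\varepsilon_i$ for every $i$, which proves the claim. ∎
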